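# Finitely Many Volterra Kernels Determine a Polynomial Structured System, Uniformly in Its Linear Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Volterra kernels of a polynomial structured system a reduced-order model must reproduce in order to reproduce all of them. The initial conditions are zero, and the linear part may be any operator whose frequency-domain description is meromorphic and generically invertible on a right half-plane. This covers second-order, time-delay, and fractional-order models. We prove that a finite number of kernels suffices, and that this number depends only on the number $\rho$ of multiplications in the nonlinearity. It depends neither on the state dimension nor on the linear operator. Consequently, boundedly many state kernels span a subspace onto which projection is exact. The general bound is not explicit, and we show that it grows at least like $5^{\rho/2}$. For input-affine retarded systems with one delay in the linear part, we give an explicit, dimension-dependent bound, a sharp time horizon, and a decision procedure for equivalence when the coefficients are rational.

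## 1 Introduction

Interpolation-based model order reduction (MOR) replaces a large system by a reduced-order model (ROM) whose transfer functions match the original ones at chosen points. For linear systems, this can be done while preserving second-order, delay, or fractional structure [1], and the same holds for bilinear systems [2]. Goyal, Pontes Duff, and Benner [7] combine a general structured linear part with a polynomial nonlinearity. They keep a few leading terms of the Volterra series, sample these densely, and extract dominant subspaces from the samples.

In this paper, we ask how far into the series one must go until nothing new can appear. The difficulty is cancellation. For example, consider

$$\dot x_1=u,\qquad \dot x_2=2x_1u,\qquad \dot x_3=x_2-x_1^2,\qquad y=x_3 .$$

The generalized transfer functions of [7] are $F_{\rm H}^{(2)}=-1/(s_1s_2s_3)$ and $F_{\rm N}^{(1)}=2/(s_1s_2^2)$, and yet $y\equiv0$. Only the complete symmetric kernels, in which such terms are summed, are determined by the input-output map. Which terms cancel depends on the functional equations satisfied by the linear part. One could therefore expect that a suitable linear operator produces cancellation up to any prescribed order and no further. We show that this cannot happen.

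Earlier results concern more special classes. For bilinear differential equations, finite determination is a matter of linear algebra [10, 12]. For polynomial differential equations, equivalence is decidable [4], and an estimate of Gabrielov [6] bounds the number of kernels in terms of the state dimension and the degree. Sontag [14] treats discrete-time polynomial systems. These arguments need a finite-dimensional state space. For a fixed family of structured systems with finitely many coefficients, Hilbert's basis theorem gives a bound, but it depends on the family. Boyd and Chua [3] allow general linear time-invariant blocks and prove uniqueness theorems for systems with one scalar nonlinearity.

Our main result, Theorem 1, holds for all meromorphic linear parts and gives a bound that depends only on the number of multiplications. To our knowledge, the independence of the state dimension is new even for polynomial ordinary differential equations. The proof does not compute the bound. For input-affine retarded systems with one delay, Theorem 2 gives an explicit bound by a different argument.

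The paper is organized as follows. Section 2 states the problem and proves a finiteness result for polynomial ideals. Section 3 contains the main theorem, and Section 4 treats parametric and time-delay systems. Section 5 draws the consequences for projection subspaces. Section 6 gives examples that show the limits of the results.

We use the following notation:

- $\mathbb N=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$.
- $S$ and $T$ are nonempty finite subsets of $\mathbb N$, and $s_S=\sum_{j\in S}s_j$.
- $\mathbb H=\{s:\operatorname{Re}s>\omega\}$, where $\omega\ge0$ may depend on the system.

## 2 Problem Setting and Algebraic Tools

### 2.1 Problem setting

We consider *polynomial structured systems*

$$(\mathcal Lx)(t)=\mathcal P(x(t),u(t))+Bu(t),\qquad y(t)=Cx(t),\tag{1}$$

with $n$ states, $m$ inputs, and zero initial conditions. The polynomial map $\mathcal P$ has no constant or linear terms. The operator $\mathcal L$ has the frequency-domain description $\mathcal K(s)$, which we assume to be meromorphic on $\mathbb H$ with $\det\mathcal K\not\equiv0$. Examples are $s^2M+sD+K$, $sE-A-e^{-\tau s}A_\tau$, and $sE-s^{-\alpha}A$. The matrices $B$ and $C$ may also be meromorphic functions of $s$.

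We define the kernels by the growing exponential method [12]. Apply the formal input $u=\sum_j\varepsilon_jb_je^{s_jt}$, where $b_j\in\mathbb C^m$ and $\varepsilon_j^2=0$. For a signal $z$, let $z_S$ be the coefficient of $e^{s_St}\prod_{j\in S}\varepsilon_j$. Then $u_{\{j\}}=b_j$, $u_S=0$ for $|S|\ge2$, and

$$(zz')_S=\sum_{\emptyset\ne T\subsetneq S}z_T\,z'_{S\setminus T}.\tag{2}$$

The system becomes

$$\mathcal K(s_S)x_S=\mathcal P(x,u)_S+B(s_S)u_S,\qquad y_S=C(s_S)x_S.\tag{3}$$

This determines $x_S$ recursively, since $\mathcal P(x,u)_S$ involves only proper subsets of $S$.

The *kernels of order $k$* are $X_k=x_{[k]}$ and $Y_k=y_{[k]}$. They are meromorphic in $s_1,\dots,s_k$ and linear in each $b_j$, and they equal $k!$ times the usual symmetric transfer functions. Two systems are *equivalent* if all their kernels $Y_k$ agree. When the Volterra series converge, this means that all small inputs produce the same outputs.

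**Definition 1.** Let $\rho\ge1$. System (1) has *at most $\rho$ multiplications* if $\mathcal P(x,u)=Qw$ for a constant $n\times\rho$ matrix $Q$, where

$$w_i=v_i\,v_{\rho+i},\qquad i\in[\rho],\tag{4}$$

and $v_i,v_{\rho+i}$ are linear combinations of $w_1,\dots,w_{i-1}$ and the entries of $x$ and $u$.

If $\deg\mathcal P\le d$, one can take $\rho\le\binom{n+m+d}{d}$. For a localized nonlinearity, $\rho$ does not grow with $n$. For instance, a mechanical structure with one cubic spring has at most two multiplications.

Given $V,W\in\mathbb C^{n\times r}$ with $\det(W^\top\mathcal KV)\not\equiv0$, the Petrov–Galerkin ROM is

$$\widehat{\mathcal K}=W^\top\mathcal KV,\quad \widehat{\mathcal P}(\widehat x,u)=W^\top\mathcal P(V\widehat x,u),\quad \widehat B=W^\top B,\quad \widehat C=CV.\tag{5}$$

It again has at most $\rho$ multiplications. We call it *exact* if it is equivalent to (1).

### 2.2 Results on invariant prime ideals

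The kernels are polynomials in the values of finitely many functions at the sums $s_S$. To study such expressions, fix $q\in\mathbb N$ and let

$$\mathcal R=\mathbb Q[Z_{S,i}: S\subset\mathbb N\text{ finite and nonempty},\ i\in[q]].$$

A *substitution* $\beta$ is given by pairwise disjoint nonempty finite sets $J_1,J_2,\dots\subset\mathbb N$ with $\max J_1<\max J_2<\cdots$. It acts on sets, and as an endomorphism of $\mathcal R$, by

$$\beta S=\bigcup_{j\in S}J_j,\qquad \beta Z_{S,i}=Z_{\beta S,i}.$$

This corresponds to replacing each frequency by a sum of new frequencies.

**Definition 2.** A prime ideal $\mathfrak p\subset\mathcal R$ is *invariant* if $f\in\mathfrak p\iff\beta f\in\mathfrak p$ for all $f\in\mathcal R$ and all substitutions $\beta$.

The arguments below combine three known ideas. The use of Higman's lemma [8] follows work on Noetherianity up to symmetry [9], in particular the ordered surjections of Sam and Snowden [13]. The division argument is that of Ritt's characteristic sets [11]. Obtaining uniform bounds by passing to a limit follows van den Dries and Schmidt [5].

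We order the variables $Z_{S,i}$ first by $\sum_{j\in S}2^j$ and then by $i$. Each variable has finitely many predecessors.

**Lemma 1.**

a) Every substitution is strictly increasing on the variables.

b) Every infinite sequence of variables contains a term $Z$ and a later term $Z'$ such that $Z'=\beta Z$ for some substitution $\beta$.

*Proof.* a) The set $S$ precedes $T$ exactly when $j=\max(S\triangle T)$ lies in $T$. In that case, $\max(\beta S\triangle\beta T)=\max J_j$ lies in $\beta T$.

b) Pass to a subsequence on which the index $i$ is constant. Encode $S$ by its indicator word on $[\max S-1]$. Higman's lemma states that, in an infinite sequence of words over a finite alphabet, some word is a subsequence of a later one. We thus find a set $S$ and a later set $T$, with maxima $a$ and $b$, and a strictly increasing map $\iota:[a-1]\to[b-1]$ such that $\iota(j)\in T\iff j\in S$. Define

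$$J_j=\{\iota(j)\}\ \ (j<a),\qquad J_a=T\setminus\iota([a-1]),\qquad J_{a+j}=\{b+j\}\ \ (j\ge1).$$

Since $b\in J_a$, this is a substitution, and $\beta S=T$. ∎

**Lemma 2.** For every invariant prime $\mathfrak p$, there are finite sets $\mathcal E\subset\mathfrak p$ and $\mathcal N\subset\mathcal R\setminus\mathfrak p$ with the following property. If $\mathfrak q$ is an invariant prime with $\mathcal E\subset\mathfrak q$ and $\mathcal N\cap\mathfrak q=\emptyset$, then $\mathfrak p\subseteq\mathfrak q$.

*Proof.* In the fraction field of $\mathcal R/\mathfrak p$, let $e(Z)\in\mathbb N\cup\{\infty\}$ be the degree of the variable $Z$ over the subfield generated by the smaller variables. If $e(Z)<\infty$, clearing denominators in the minimal polynomial gives

$$f_Z=\lambda_ZZ^{e(Z)}+(\text{lower powers of }Z)\in\mathfrak p,$$

where the coefficients involve only smaller variables and $\lambda_Z\notin\mathfrak p$.

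Among the variables of finite degree, say that $Z$ *covers* $Z'$ if $Z'=\beta Z$ for some $\beta$ and $e(Z)\le e(Z')$. Some finite set $\mathcal Z$ covers all of them. Otherwise, we could choose an infinite sequence in which no term covers a later one. A subsequence with nondecreasing degrees would then contradict Lemma 1b. We put

$$\mathcal E=\{f_Z:Z\in\mathcal Z\},\qquad \mathcal N=\{\lambda_Z:Z\in\mathcal Z\}.$$

Let $\mathfrak q$ be as in the statement, and let $f\in\mathfrak p$. We show $f\in\mathfrak q$ by induction on the largest variable $Z'$ of $f$. The induction starts because the only constant in $\mathfrak p$ is zero.

Suppose first that $\deg_{Z'}f<e(Z')$. By the definition of $e(Z')$, the coefficients of $f$ as a polynomial in $Z'$ lie in $\mathfrak p$. By induction, they lie in $\mathfrak q$, and so does $f$.

Otherwise $e(Z')$ is finite, and $Z'=\beta Z$ with $Z\in\mathcal Z$ and $e(Z)\le e(Z')$. By Lemma 1a, the polynomial $\beta f_Z$ has largest variable $Z'$, degree $e(Z)$ in $Z'$, and leading coefficient $\beta\lambda_Z$. Pseudo-division gives

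$$(\beta\lambda_Z)^jf=f_1\cdot\beta f_Z+f_2,\qquad \deg_{Z'}f_2<e(Z)\le e(Z'),$$

where $f_2$ contains no variable larger than $Z'$. By invariance, $\beta f_Z\in\mathfrak p\cap\mathfrak q$. Hence $f_2\in\mathfrak p$, and the argument of the first case gives $f_2\in\mathfrak q$. Therefore $(\beta\lambda_Z)^jf\in\mathfrak q$. Invariance also gives $\beta\lambda_Z\notin\mathfrak q$. Since $\mathfrak q$ is prime, $f\in\mathfrak q$. ∎

**Lemma 3.** Every set $\mathcal F\subseteq\mathcal R$ has a finite subset $\mathcal F_0$ such that each invariant prime containing $\mathcal F_0$ contains $\mathcal F$.

*Proof.* The ring $\mathcal R$ is countable, so we may write $\mathcal F=\{f_1,f_2,\dots\}$. If the claim fails, then for each $k$ there is an invariant prime $\mathfrak q_k$ that contains $f_1,\dots,f_k$ but not all of $\mathcal F$.

By a diagonal argument, pass to a subsequence along which the truth value of "$f\in\mathfrak q_k$" is eventually constant for every $f\in\mathcal R$. Let $\mathfrak p$ consist of those $f$ for which it is eventually true. Each instance of the conditions defining an invariant prime ideal involves finitely many polynomials. Hence $\mathfrak p$ is an invariant prime, and it contains $\mathcal F$.

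Take $\mathcal E$ and $\mathcal N$ from Lemma 2. For large $k$ in the subsequence, we have $\mathcal E\subset\mathfrak q_k$ and $\mathcal N\cap\mathfrak q_k=\emptyset$. Then $\mathcal F\subseteq\mathfrak p\subseteq\mathfrak q_k$, a contradiction. ∎

## 3 Finite Determination of the Volterra Series

We first show that the algebraic identities among the values of meromorphic functions at the sums $s_S$ form an invariant prime ideal.

**Lemma 4.** Let $g_1,\dots,g_q$ be meromorphic on $\mathbb H$. Let $\mathfrak p(g)$ be the set of $f\in\mathcal R$ that vanish identically under the evaluation $Z_{S,i}\mapsto g_i(s_S)$. Then $\mathfrak p(g)$ is an invariant prime.

*Proof.* The evaluation is a ring homomorphism into the union over $k$ of the fields of meromorphic functions on $\mathbb H^k$. Its kernel is therefore prime.

If $f$ evaluates to $F(s_1,\dots,s_k)$, then $\beta f$ evaluates to $F(s_{J_1},\dots,s_{J_k})$. The sets $J_j$ are disjoint and nonempty, so the points $(s_{J_1},\dots,s_{J_k})$ fill a nonempty open subset of $\mathbb H^k$. By the identity theorem, one evaluation vanishes identically if and only if the other does. ∎

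**Theorem 1.** For every $\rho\ge1$, there is an integer $\kappa(\rho)$ with the following property. If a system (1) has at most $\rho$ multiplications and $Y_k\equiv0$ for $k\le\kappa(\rho)$, then $Y_k\equiv0$ for all $k$.

The number $\kappa(\rho)$ is independent of the state dimension, of the numbers of inputs and outputs, and of the meromorphic matrices $\mathcal K,B,C$.

*Proof.* We treat one output at a time. By Definition 1, $v=L_xx+L_uu+L_ww$ with constant matrices. Eliminating $x$ from (3) gives

$$v_S=G_{11}(s_S)w_S+G_{12}(s_S)u_S,\qquad y_S=G_{21}(s_S)w_S+G_{22}(s_S)u_S,\tag{6}$$

where

$$G_{11}=L_x\mathcal K^{-1}Q+L_w,\quad G_{12}=L_x\mathcal K^{-1}B+L_u,\quad G_{21}=C\mathcal K^{-1}Q,\quad G_{22}=C\mathcal K^{-1}B.$$

Equations (2), (4), and (6) determine all $Y_k$ recursively, and $n$ no longer appears.

Next, we remove the dependence on $m$. For $k\ge2$, the kernel $Y_k$ does not involve $G_{22}$. It depends on $b_j$ only through $v_{\{j\}}=G_{12}(s_j)b_j$, and it is linear in this vector. The matrix $G_{12}$ has $2\rho$ rows, so at most $2\rho$ of its columns span its column space over the field of meromorphic functions. For each $k\ge2$, the kernel $Y_k$ vanishes if and only if it vanishes on the corresponding inputs. After deleting the other columns and adding zero columns, we may assume $m=2\rho$.

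Let $g_1,\dots,g_q$ be the entries of $G_{11}$, $G_{12}$, and $G_{21}$, so that $q=6\rho^2+\rho$. Fix $k\ge2$ and standard unit vectors $b_1,\dots,b_k$. Running the recursion with $Z_{S,i}$ in place of $g_i(s_S)$ produces a polynomial $f_{k,b}\in\mathcal R$ that depends only on $\rho$, $k$, and $b=(b_1,\dots,b_k)$. By construction,

$$Y_k\equiv0\iff f_{k,b}\in\mathfrak p(g)\ \text{ for all }b.$$

Apply Lemma 3 to the set $\mathcal F$ of all $f_{k,b}$, which depends only on $\rho$. Choose $\kappa(\rho)\ge2$ such that each element of $\mathcal F_0$ is some $f_{k,b}$ with $k\le\kappa(\rho)$. If the first $\kappa(\rho)$ kernels vanish, then $\mathcal F_0\subset\mathfrak p(g)$. By Lemmas 3 and 4, $\mathcal F\subset\mathfrak p(g)$, so all kernels vanish. ∎

From now on, $\kappa(\rho)$ denotes the least such integer.

**Corollary 1.** Two systems (1) with at most $\rho$ and $\widehat\rho$ multiplications are equivalent if and only if $Y_k\equiv\widehat Y_k$ for $k\le\kappa(\rho+\widehat\rho)$. In particular, the ROM (5) is exact if and only if it reproduces the first $\kappa(2\rho)$ kernels.

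*Proof.* Apply Theorem 1 to the parallel connection with output $y-\widehat y$. ∎

The two systems need not have the same kind of linear part.

**Remark 1.** The proof also applies when (4) is replaced by $w=\phi(v)$ for a fixed vector $\phi$ of power series without constant or linear terms. One only replaces $\mathbb Q$ by the countable field generated by the coefficients of $\phi$. The resulting bound depends only on $\phi$.

## 4 Parametric and Time-Delay Cases

### 4.1 Parametric case

Suppose that $\mathcal K,\mathcal P,B,C$ depend on a parameter, and that for each parameter value we have a system (1) with at most $\rho$ multiplications. Then Theorem 1 and Corollary 1 hold with one bound for all parameter values. Neither affine nor continuous dependence is needed. The parameter may be a delay, a fractional order, or an entire memory kernel.

### 4.2 An explicit bound for one state delay

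We now consider

$$\dot x(t)=Ax(t)+A_\tau x(t-\tau)+\mathcal P(x(t),u(t))+Bu(t),\qquad y(t)=Cx(t),\tag{7}$$

with $\tau>0$ and constant real coefficients. As in [7], $\mathcal P$ is affine in $u$ and has degree at most $d$, where $d\ge2$. We write $\nu=\operatorname{rank}A_\tau$.

We compare (7) with the chain of delay-free systems

$$\dot x^{(j)}=Ax^{(j)}+A_\tau x^{(j-1)}+\mathcal P(x^{(j)},u^{(j)})+Bu^{(j)},\qquad y^{(j)}=Cx^{(j)},\qquad j\ge1.\tag{8}$$

Here $x^{(0)}\equiv0$, $x^{(j)}(0)=0$, and the inputs $u^{(j)}$ are independent of each other.

**Lemma 5.** If $y^{(1)},\dots,y^{(\nu+1)}$ vanish for all formal power series inputs, then so does every $y^{(j)}$.

The proof is in Appendix A. We also need two known results.

- **Fliess expansion** [10, Ch. 3]. Consider a polynomial system $\dot\xi=f_0(\xi)+\sum_{i\ge1}u_if_i(\xi)$ with $\xi(0)=0$, $f_0(0)=0$, and linear output $c(\xi)$. Its $k$th kernel is nonzero if and only if $(f_{i_1}\cdots f_{i_l}c)(0)\ne0$ for some word with exactly $k$ nonzero indices, where vector fields act as derivations. All kernels vanish if and only if the output vanishes for all power series inputs.

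- **Gabrielov's bound** [6, Thm. 5]. For polynomial vector fields of degree at most $d$ on $\mathbb R^N$, the values at $0$ of all iterated Lie brackets are spanned by those of length at most $(4^Nd)^{2N}$. We have rounded up the expressions given there.

**Theorem 2.** Consider (7), and let $N=n(\nu+1)+1$. Each of the following conditions implies that $Y_k\equiv0$ for all $k$.

a) $Y_k\equiv0$ for $k\le(4^Nd)^{2N}$.

b) For some $t_*>\nu\tau$, the output vanishes on $[0,t_*]$ for all sufficiently small bounded inputs.

*Proof.* We may assume a single output. Suppose that some kernel is nonzero. We show that both conditions fail.

*Reduction to the chain.* Put $z_i=e^{-\tau s_i}$, so that $\mathcal K(s_S)=s_SI-A-A_\tau\prod_{i\in S}z_i$. The functions $s_1,z_1,s_2,z_2,\dots$ are algebraically independent over $\mathbb C$, so we may regard them as indeterminates. Then $x_S$ is rational in $(s,z)$ and has an expansion

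$$x_S=\sum_{a\ge0}x_{S,a}(s)\,z^a,\qquad a=(a_i)_{i\in S}.$$

We set $x_{S,a}=0$ if $a$ has a negative entry. By (3),

$$(s_SI-A)x_{S,a}=A_\tau x_{S,a-(1,\dots,1)}+\big[\mathcal P(x,u)_S+Bu_S\big]_a ,$$

where $[\,\cdot\,]_a$ is the coefficient of $z^a$. Now feed the $i$th exponential into stage $j_i$ of (8). The coefficients $x^{(j)}_S$ obey the same recursion with $a_i=j-j_i$. Hence the kernels of order $k$ of $y^{(j)}$ are exactly

$$Y_{k,a}:=Cx_{[k],a},\qquad a\in\{0,\dots,j-1\}^k.$$

Thus some $y^{(j)}$ is nonzero. By Lemma 5, $Y_{k,a}\not\equiv0$ for some $k$ and some $a\in\{0,\dots,\nu\}^k$. In particular, $y^{(\nu+1)}$ is nonzero.

*Condition a) fails.* The first $\nu+1$ stages form a system on $\mathbb R^{N-1}$ with vector fields $f_i$ of degree at most $d$ and linear output $c$. Add a coordinate $\zeta$ and the vector field $c\,\partial_\zeta$. For functions $\psi,\psi'$ independent of $\zeta$, we have

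$$[f_i,\psi\partial_\zeta]=(f_i\psi)\partial_\zeta,\qquad[\psi\partial_\zeta,\psi'\partial_\zeta]=0 .$$

So the $\zeta$-component of a bracket of length $l+1$ is a linear combination of the functions $f_{i_1}\cdots f_{i_l}c$, and each of these functions is such a component.

By the Fliess expansion, some bracket has a nonzero $\zeta$-component at $0$. By Gabrielov's bound, so does a bracket of length at most $(4^Nd)^{2N}$. Hence $Y_{k,a}\not\equiv0$, and therefore $Y_k\not\equiv0$, for some $k\le(4^Nd)^{2N}$.

*Condition b) fails.* On $[0,t_*]$, the Volterra series of (7) converges for small inputs. Its time-domain kernels are the locally finite sums

$$h_k(\sigma)=\sum_ah_{k,a}(\sigma-\tau a),$$

where $h_{k,a}$ is the inverse Laplace transform of $Y_{k,a}$. Being a kernel of the differential equation (8), $h_{k,a}$ is supported in $\sigma\ge0$ and analytic on each cone $\sigma_{\pi(1)}>\dots>\sigma_{\pi(k)}>0$, where $\pi$ is a permutation.

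Choose $k$ and a componentwise minimal $a\in\{0,\dots,\nu\}^k$ with $h_{k,a}\ne0$. Let $0<\delta<\min(\tau,t_*-\nu\tau)$. On the cube $\tau a+(0,\delta)^k$, only indices $a'\le a$ contribute, so $h_k(\sigma)=h_{k,a}(\sigma-\tau a)$ there. Since $(0,\delta)^k$ meets every cone in an open set, $h_k$ is nonzero on an open subset of $[0,t_*]^k$. Hence $y(t_*)\ne0$ for some arbitrarily small input. ∎

The horizon in b) is sharp. The system $\dot x_1=u$, $\dot x_{i+1}(t)=x_i(t-\tau)$ for $i\in[\nu]$, $y=x_{\nu+1}$ is nonzero, but its output always vanishes on $[0,\nu\tau]$.

**Corollary 2.** Equivalence of two systems (7) with the same delay and rational coefficients is decidable.

*Proof.* Their difference is again of the form (7). Compute the finitely many kernels in Theorem 2a as rational functions of $(s,z)$ over $\mathbb Q$, and test whether they are zero. ∎

## 5 Determining Exact Subspaces

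We return to the general system (1). Let $\mathcal V_k\subseteq\mathbb C^n$ be the span of all values of $X_1,\dots,X_k$, and let $\mathcal V=\bigcup_k\mathcal V_k$. The chain $\mathcal V_k$ can remain constant over many orders and then grow again. A stagnating rank therefore does not show that $\mathcal V$ has been reached. Theorem 1 bounds the last order at which growth can occur.

**Theorem 3.** Let (1) have at most $\rho$ multiplications.

a) $\mathcal V=\mathcal V_{\kappa(\rho)}$.

b) A ROM (5) satisfies $V\widehat X_k\equiv X_k$ for all $k$ if and only if $\operatorname{range}V\supseteq\mathcal V_{\kappa(\rho)}$. In that case, it is exact.

c) Evaluate each of $X_1,\dots,X_{\kappa(\rho)}$ at $n$ independent random choices of frequencies and directions, drawn from absolutely continuous distributions. Almost surely, these vectors span $\mathcal V$.

*Proof.* a) Let $c^\top$ annihilate $\mathcal V_{\kappa(\rho)}$. Theorem 1, applied to the output $c^\top x$, shows that $c^\top$ annihilates $\mathcal V$.

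b) Necessity is clear. For sufficiency, assume inductively that $x_T=V\widehat x_T$ for all $T\subsetneq S$. By a), $x_S=V\xi$ for some $\xi$. Multiplying (3) by $W^\top$ gives

$$\widehat{\mathcal K}(s_S)\xi=\widehat{\mathcal P}(\widehat x,u)_S+\widehat B(s_S)u_S .$$

Thus $\xi=\widehat x_S$. Multiplying $x_S=V\widehat x_S$ by $C(s_S)$ gives exactness.

c) Suppose that the samples of $X_k$ drawn so far do not span all values of $X_k$. Then some $c^\top$ annihilates these samples while $c^\top X_k\not\equiv0$. The zeros and poles of $c^\top X_k$ form a null set, so the next sample almost surely increases the rank. This can happen at most $n$ times. ∎

Hence the sampling approach of [7] becomes exact, for any admissible $W$, when the leading transfer functions are replaced by the first $\kappa(\rho)$ complete state kernels and the span of the random samples is not truncated.

## 6 Examples

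### 6.1 A lower bound

Repeated squaring shows that $\kappa(\rho)\ge2^\rho$, and without feedback no higher order can occur. With feedback, this value is exceeded. Consider the system with two multiplications

$$w_1=(x_1+3x_2)u,\qquad w_2=(x_1-x_2)(u+2w_1),$$

$$\dot x_1=u,\qquad\dot x_2=w_1,\qquad\dot x_3=w_1-w_2,\qquad y=x_3 .$$

All states are functions of $a=x_1=\int_0^tu$. Let a prime denote $d/da$. From $x_2'=a+3x_2$, we obtain

$$x_2=\tfrac12a^2+\tfrac12a^3+\tfrac38a^4+O(a^5),\qquad x_2'=a+\tfrac32a^2+\tfrac32a^3+\tfrac98a^4+O(a^5),$$

$$(a-x_2)(1+2x_2')=a+\tfrac32a^2+\tfrac32a^3+\tfrac18a^4+O(a^5).$$

Thus $x_3'=a^4+O(a^5)$ and $y=\frac15a^5+O(a^6)$. The first nonzero kernel has order five.

Connect $j$ copies in series. The lowest-order term of the output is the $j$th iterate of $u\mapsto\frac15(\int_0^tu)^5$. It has order $5^j$ and is nonzero for $u\equiv1$. Consequently,

$$\kappa(\rho)\ge5^{\lfloor\rho/2\rfloor},$$

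already for cubic ordinary differential equations.

### 6.2 Ideal band-pass filters

Theorem 1 fails for arbitrary, non-meromorphic filters, even with one multiplication. Fix $k\ge2$. Let $\chi$ and $\widetilde\chi$ be the indicator functions of $\operatorname{Im}s\in[1,1+1/k)$ and $\operatorname{Im}s\in[k,k+1)$, respectively. In (6), take

$$v_1=\chi u,\qquad v_2=\chi u+w,\qquad w=v_1v_2,\qquad y=\widetilde\chi w.$$

Then $Y_1=0$, and $Y_j=j!\,\widetilde\chi(s_{[j]})\prod_{i\le j}\chi(s_i)b_i$ for $j\ge2$. The first nonzero kernel has order $k$, which was arbitrary. These filters are not causal. Theorem 1 shows that no family of filters with Laplace-transformable causal impulse responses can behave in this way.

## 7 Conclusions

We have shown that polynomial structured systems with meromorphic linear part are determined by a number of Volterra kernels that depends only on the number of multiplications. The same kind of bound applies to the exactness of a ROM and to the subspace spanned by the state kernels. For input-affine retarded systems with one delay, we have also obtained an explicit bound, a sharp time horizon, and a decision procedure.

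We have not obtained an explicit upper bound on $\kappa(\rho)$, and we do not know whether $\kappa$ is computable. It would be interesting to decide whether $\kappa(\rho)=2^{O(\rho)}$, and to find an analogue of Theorem 2 for fractional-order systems.

## A Proof of Lemma 5

The idea is to bound the rank of the Jacobian from earlier inputs to later outputs, as Sontag [14] does in discrete time. Here each stage passes on functions rather than finitely many numbers, so we count Taylor coefficients asymptotically.

Assume a single output, and regard the Taylor coefficients of the inputs as indeterminates. Each Taylor coefficient of $x^{(j)}$ is a polynomial in them. Let $\ell+1$ be the least index with $y^{(\ell+1)}\ne0$. We must show $\ell\le\nu$, so we may assume $\ell\ge1$.

Write $y^{(\ell+1)}=F(u^{(1)},\dots,u^{(\ell+1)})$. If the inputs of the first $i-1$ stages are zero, these stages stay at rest. Hence

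$$y^{(\ell+i)}=F(u^{(i)},\dots,u^{(\ell+i)})\quad\text{if }u^{(1)}=\dots=u^{(i-1)}=0.\tag{9}$$

For the same reason, and by the minimality of $\ell$, $F$ vanishes when its first argument is zero.

*Scaling.* Substitute $u^{(j)}=\epsilon^{\alpha_j}v^{(j)}$, with $\alpha_j=0$ for $j\ge\ell$. We choose the other integer exponents recursively. For $i=\ell,\ell-1,\dots,1$, write

$$F(\epsilon^{\alpha_i}v^{(i)},\dots,\epsilon^{\alpha_{\ell+i}}v^{(\ell+i)})=\epsilon^{\gamma_i}F_i+O(\epsilon^{\gamma_i+1}),\qquad F_i\ne0,$$

and, if $i>1$, choose $\alpha_{i-1}>\max(\alpha_i,\gamma_i)$.

Every monomial containing a coefficient of some $v^{(j)}$ with $j<i$ now carries a power of $\epsilon$ larger than $\gamma_i$. By (9),

$$\epsilon^{-\gamma_i}y^{(\ell+i)}=F_i+O(\epsilon),\qquad i\in[\ell].\tag{10}$$

The series $F_i$ does not involve $v^{(1)},\dots,v^{(i-1)}$. It does involve $v^{(i)}$, because it is nonzero and vanishes at $v^{(i)}=0$.

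*Upper bound on the rank.* Fix $L\in\mathbb N$. Let $\mathcal J(\epsilon)$ be the Jacobian of the first $L$ Taylor coefficients of the $\ell$ series (10) with respect to the first $L$ Taylor coefficients of $v^{(1)},\dots,v^{(\ell)}$. We take ranks over the field of rational functions in all indeterminates.

These inputs influence the later stages only through $A_\tau x^{(\ell)}$. Modulo $t^L$, this signal is described by $\nu L$ coefficients. The chain rule gives $\operatorname{rank}\mathcal J(\epsilon)\le\nu L$. The entries of $\mathcal J(\epsilon)$ are polynomials in $\epsilon$, so also $\operatorname{rank}\mathcal J(0)\le\nu L$.

*Lower bound on the rank.* By (10), $\mathcal J(0)$ is block triangular, and its $i$th diagonal block is the Jacobian of $F_i$ with respect to $v^{(i)}$. Choose a component of $v^{(i)}$ on which $F_i$ depends. Apply variation of constants to the linearization of (8), and take the coefficient of $\epsilon^{\gamma_i}$. This shows that the derivative of $F_i$ in that component has the form

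$$\varphi\mapsto\int_0^t\Gamma(t,\sigma)\varphi(\sigma)\,d\sigma$$

with a nonzero formal power series $\Gamma$ that does not depend on $L$.

Let $\sum_{j=0}^ec_jt^{e-j}\sigma^j$ be the lowest nonzero homogeneous part of $\Gamma$. Then $\varphi=t^\mu$ is mapped to

$$\Big(\sum_{j=0}^e\frac{c_j}{\mu+j+1}\Big)t^{\mu+e+1}+O(t^{\mu+e+2}).$$

The factor in parentheses is a nonzero rational function of $\mu$ with at most $e$ zeros. The remaining values $0\le\mu\le L-e-2$ give columns with distinct leading powers of $t$. So the diagonal block has rank at least $L-2e-1$.

The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Therefore

$$\ell L-O(1)\le\operatorname{rank}\mathcal J(0)\le\nu L .$$

Letting $L\to\infty$ gives $\ell\le\nu$. ∎
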